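\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\title[Generalized $N$ person two color Hat Game]{Asymptotic solution of the generalized $N$ person two color Hat Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Ebert's hat problem with $N$ players and two colors, where the hats are independent and every player has his own probabilities. We determine the minimal losing probability up to a factor that tends to $1$ as $N\to\infty$, uniformly in all the probabilities. It is given by a series of transportation problems, and it agrees asymptotically with the linear programming relaxation of the game. For every fixed $\varepsilon>0$, a strategy whose losing probability is at most $1+\varepsilon$ times the minimum can be found in polynomial time. Independence is essential: for dependent hats the largest ratio between the game and its relaxation has order $\log N$.
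\end{abstract}
\maketitle

\section{Introduction}
In Ebert's hat problem~\cite{TE} each of $N$ players wears a white or a black hat and sees only the hats of the others. At the same moment every player names a color or passes. The team loses if somebody names a color different from that of his own hat, or if everybody passes.
Lenstra and Seroussi~\cite{LS} identify strategies with binary covering codes of radius one. By the theorem of Kabatyanskii and Panchenko~\cite{KP} on such codes, the minimal losing probability $L$ is $(1+o(1))/N$ when the colors are equally likely.

Much less is known for unequal probabilities. Guo et al.~\cite{GK} treat three players by computer. Van Uem solves the game for five players with a common bias~\cite{U5}. In~\cite{U} he solves the \emph{generalized} game for three and four players. In that game the hats are independent, and player $i$ gets white with probability $p_i$ and black with probability $q_i=1-p_i$. These numbers are public. He finds several regimes, which range from a code to one player guessing alone.

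We study the generalized game for all $N$. After renaming colors and players we may assume
\[
0<q_1\le q_2\le\dots\le q_N\le\tfrac12 .
\]
Our main result (Theorem~\ref{main}) is
\begin{equation}\label{intro}
\Phi(q_1,\dots,q_N,\tfrac12)\le L^*\le L\le\bigl(1+O((\ln N)^{-1/20})\bigr)\,\Phi(q_1,\dots,q_N,\tfrac12)
\end{equation}
as $N\to\infty$, with an absolute constant. Here $L^*$ is the linear programming relaxation of the game and $\Phi$ is the series in Definition~\ref{phi}. So the minimal weight of a dominating set in the hypercube is asymptotic to its fractional version under \emph{every} product measure. The uniform measure is the binary covering case of~\cite{KP}.

When $Nq_1\to\infty$ the answer is $L\sim 1/N$, and the upper bound already follows from~\cite{KP} by the random translation used in~\cite{LS}. When $Nq_1\to0$ the answer is $L\sim q_1$. The difficulty lies in between, where reliable players compete with codes and the answer depends on the distribution of the $q_i$. Formula~\eqref{intro} is asymptotic and gives no exact values for small teams.

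Section 2 introduces $L^*$ and $\Phi$ and proves the lower bound. Section 3 turns fractional solutions into strategies. It uses an assignment of lines in a finite plane that also appears in recent work on covering codes of larger radius; see Liu~\cite{ML}. Section 4 proves~\eqref{intro}. Section 5 gives closed formulas in special cases, and section 6 examines when other players help. Section 7 shows that $L/L^*$ can have order $\log N$ if the hats are dependent. Section 8 gives the polynomial time approximation scheme for independent hats.

\section{Adequate sets and their relaxations}
Hats are independent everywhere except in section 7. A configuration is a vector $x\in\{0,1\}^N$, where $1$ means black, and $X$ is the random configuration. We write $\oplus$ for addition modulo $2$, $e_i$ for a unit vector, $|z|$ for the sum of the entries of a vector $z$, $t_+=\max(t,0)$ and $\N=\{0,1,\dots\}$. The neighbors of $x$ are the vectors $x\oplus e_i$.

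As in~\cite{U}, a set $A$ is \emph{adequate} if every configuration outside $A$ has a neighbor in $A$. The losing configurations of a deterministic strategy form an adequate set, because a correct guess of player $i$ at $x$ is wrong at $x\oplus e_i$. Conversely, let $A$ be adequate. Each player considers the two configurations that agree with what he sees. If exactly one lies in $A$ he guesses according to the other one, and otherwise he passes. The team then loses exactly on $A$. Hence
\[
L=\min\{\Pr(X\in A): A\text{ adequate}\}.
\]

\begin{definition}
A function $F:\{0,1\}^N\to[0,1]$ is a fractional adequate set if $F(x)+\sum_iF(x\oplus e_i)\ge1$ for all $x$. The minimum of $\E F(X)$ over these functions is $L^*$.
\end{definition}
Clearly $L^*\le L$.

\begin{definition}\label{phi}
Let $a$ be a vector of $m$ positive numbers. Consider the nonnegative $m\times\dots\times m$ arrays $\pi$ with $k$ indices in which every line has sum at least $1$. (A line is obtained by fixing all indices but one.) Put
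\[
T_k(a)=\min_\pi\sum_{b_1,\dots,b_k}\pi(b_1,\dots,b_k)\,a_{b_1}\cdots a_{b_k},
\qquad
\Phi(a)=e^{-|a|}\sum_{k\ge1}\frac{T_k(a)}{k!}.
\]
\end{definition}
The problem $T_k$ is a covering version of the multistochastic transportation problem of Gladkov, Kolesnikov and Zimin~\cite{GKZ}.

Call $f:\N^m\to[0,\infty)$ a \emph{Poisson cover} if $\sum_bf(z+e_b)\ge1$ for all $z\in\N^m$.

\begin{lemma}\label{poisson}
Let $Z$ have independent Poisson entries with means $a_b$. Then $\Phi(a)$ is the minimum of $\E f(Z)$ over all Poisson covers. It is attained by some $f\le1$.
\end{lemma}
\begin{proof}
Averaging an array over all permutations of its $k$ indices keeps it admissible and keeps its cost. A symmetric array is a function $f(z)$ of the multiplicities $z$ of its indices, where $|z|=k$. Its line sums are the sums $\sum_bf(z'+e_b)$ with $|z'|=k-1$. Its cost is $k!\,e^{|a|}\sum_{|z|=k}f(z)\Pr(Z=z)$. So we put $f(0)=0$ and minimize for each $k$ separately. Values above $1$ can be lowered to $1$.
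\end{proof}

\begin{lemma}\label{props}
\begin{enumerate}
\item[(a)] $\Phi$ is nondecreasing in each entry. It does not increase when an entry is appended.
\item[(b)] If $a^{(n)}$ repeats each entry of $a$ exactly $n$ times, then $\Phi(a^{(n)})=\Phi(na)/n$.
\item[(c)] $\Phi(ca)\le c\,\Phi(a)$ for $c\ge1$.
\item[(d)] If $a$ has $m$ entries and the smallest is $\alpha$, then
\[
\frac{\alpha}{1+m\alpha}\le\frac{1-e^{-m\alpha}}m\le\Phi(a)\le\frac1m .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Raising the means replaces $Z$ by $Z+Y$, with $Y$ an independent Poisson vector. If $f$ is a Poisson cover, so is $z\mapsto\E f(z+Y)$. An appended coordinate can be ignored.

(b) A cover for $na$, applied to the $m$ block sums and divided by $n$, is a cover for $a^{(n)}$. Conversely, let $f$ be a cover for $a^{(n)}$. Given $z\in\N^m$, throw $z_b$ balls independently and uniformly into the $n$ coordinates of block $b$, for each $b$. Let $f'(z)$ be $n$ times the mean of $f$ at the resulting vector. Averaging over the last ball shows that $f'$ is a Poisson cover. Poisson numbers of balls give independent Poisson coordinates, so the cost of $f'$ is $n$ times that of $f$.

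(c) For integers $u\ge v\ge1$, parts (a) and (b) applied to $a/v$ give $\Phi(ua/v)/u\le\Phi(a)/v$. Irrational $c$ follow by monotonicity.

(d) For a single entry, $\Phi(\alpha)=1-e^{-\alpha}$. Now (a) and (b) give the middle inequality. The first one follows from $e^t\ge1+t$, and the last one from the cover $f=1/m$.
\end{proof}

We shall twice \emph{add noise}: a bit that equals $1$ with probability $\rho'\le\rho\le\frac12$ can be given probability $\rho$ by adding a suitable independent bit modulo $2$.

\begin{lemma}\label{lower}
For every $N$ we have $\Phi(q_1,\dots,q_N,\frac12)\le L^*$.
\end{lemma}
\begin{proof}
Let $Z$ have means $q_1,\dots,q_N,\frac12$. For $z\in\N^{N+1}$, let $\bar z$ consist of the first $N$ entries modulo $2$. For $i\le N$ the entry $Z_i$ is odd with probability $(1-e^{-2q_i})/2\le q_i$. So there is noise $\xi$ such that $\bar Z\oplus\xi$ has the distribution of $X$. If $F$ is a fractional adequate set, then $f(z)=\E F(\bar z\oplus\xi)$ is a Poisson cover: direction $N+1$ supplies the term $F(x)$. Moreover $\E f(Z)=\E F(X)$.
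\end{proof}

\section{Construction of adequate sets}
In this section $M\ge2$, and $r\ge2$ and $n\ge r^{4M}$ are powers of $2$. We take $M$ disjoint groups of $n$ players. For a configuration $x$ of these players, $w(x)\in\{0,1\}^M$ lists the parities of the numbers of black hats in the groups. The \emph{fiber} of $v$ is $\{x:w(x)=v\}$.

The next lemma exchanges a multiple covering of the parity vectors for a single covering of the configurations, with the density controlled in each fiber. The lines and projections in its proof are used in the same way in~\cite[section 4]{ML} to build linear codes of fixed radius. There the method is attributed to preprints of Nilsson and others.

\begin{lemma}\label{lift}
Let $D\subseteq\{0,1\}^M$ and let $d(v)$ be the number of neighbors of $v$ in $D$. There is a set $C\subseteq\{0,1\}^{Mn}$ such that in the fiber of every $v$:
\begin{enumerate}
\item[(a)] the fraction of configurations in $C$ is at most $\one_D(v)/(rn)$;
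\item[(b)] the fraction with no neighbor in $C$ is at most $\bigl(1-\frac{d(v)}{r+1}\bigr)_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Label the players of each group by the elements of an $\F_2$-vector space $\Omega$ of size $n$. Let $y_j(x)$ be the sum of the labels of the black hats in group $j$. The map $x\mapsto(w(x),y(x))\in\{0,1\}^M\times\Omega^M$ is additive and onto, so $y$ is uniformly distributed in each fiber. By changing one hat in group $j$ we flip $w_j$, and we can give $y_j$ any value we like.

Take distinct elements $\gamma_1,\dots,\gamma_M$ of an $\F_2$-vector space $\Gamma$ with fewer than $2M$ elements, and put $\chi(v)=\sum_jv_j\gamma_j$. The $M$ neighbors of any vector have distinct values of $\chi$. Since $n\ge r^{4M}$, there is an additive surjection $\Omega\to(\F_r^2)^\Gamma$. Call its components $\phi_\gamma:\Omega\to\F_r^2$.

For each $v$ choose a set $J(v)$ of $\min(d(v),r+1)$ indices $j$ with $v\oplus e_j\in D$. Assign to them distinct lines $\ell_{v,j}$ through the origin of $\F_r^2$. For $j\notin J(v)$ put $\ell_{v,j}=\F_r^2$. Let $P_{v,j}$ be a linear projection of $\F_r^2$ onto $\ell_{v,j}$, and define
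\[
\sigma_v(y)=\sum_{j=1}^MP_{v,j}\,\phi_{\chi(v)}(y_j)\in\F_r^2 .
\]
Any two of $\ell_{v,1},\dots,\ell_{v,M}$ span the plane, so $\sigma_v$ is onto. For $j\in J(v)$, let $\psi_{v,j}:\Omega^M\to\F_r$ be $\sigma_v$ followed by a linear form with kernel $\ell_{v,j}$. Then $\psi_{v,j}$ does not depend on $y_j$. For $k\ne j$, its term in $y_k$ is a nonzero linear form in $\phi_{\chi(v)}(y_k)$.

Fix $w\in D$ and put $I=\{j:j\in J(w\oplus e_j)\}$. If $I$ is empty, let $C_w$ be empty. Otherwise consider
\[
\Psi=(\psi_{w\oplus e_j,\,j})_{j\in I}:\Omega^M\to\F_r^I .
\]
Restrict $\Psi$ to the $k$th factor $\Omega$, where $k\in I$. The values $\chi(w\oplus e_j)$ are distinct, so the vectors $\phi_{\chi(w\oplus e_j)}(y_k)$ can be prescribed independently. The image of the restriction is therefore exactly $\{t\in\F_r^I:t_k=0\}$. Its kernel $H_k$ has size $n/r^{|I|-1}$.

Take an $\F_2$-vector space $H$ of this size, and additive maps $\theta_k:\Omega\to H$ that are bijective on $H_k$. Define
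\[
C_w=\Bigl\{y:\Psi(y)=0,\ \sum_{k\in I}\theta_k(y_k)=0\Bigr\}.
\]
For $k\in I$ the pair $(\Psi,\theta_k)$ maps the $k$th factor bijectively onto $\{t:t_k=0\}\times H$. This gives:
\begin{quote}
$(*)$ Let $k\in I$. If $\psi_{w\oplus e_k,k}(y)=0$, exactly one value of the $k$th entry puts $y$ in $C_w$. Otherwise no value does.
\end{quote}
So $C_w$ has density $1/(rn)$. Let $C=\{x:w(x)\in D,\ y(x)\in C_{w(x)}\}$. Then (a) holds.

Let $x$ be in the fiber of $v$, and suppose that $\sigma_v(y(x))\in\ell_{v,k}$ for some $k\in J(v)$. By $(*)$ with $w=v\oplus e_k$, changing one hat in group $k$ moves $x$ into $C$. For $1\le h\le r+1$, a union of $h$ lines through the origin has $h(r-1)+1\ge hr^2/(r+1)$ points. Since $\sigma_v$ is uniformly distributed in the fiber, (b) follows.
\end{proof}

The players outside the groups form the \emph{reserve}. They deal with the configurations that $C$ misses, by the product construction of Cooper, Ellis and Kahng~\cite{CEK} and of Krivelevich, Sudakov and Vu~\cite{KSV}.

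\begin{lemma}\label{round}
Let $L_0$ be the minimal losing probability of the reserve playing alone. Let $W\in\{0,1\}^M$ have independent entries with $\Pr(W_j=1)=\rho_j\le\frac12$, where $\rho_j$ is at least the probability that group $j$ has odd parity. For $g:\{0,1\}^M\to[0,\frac1{r+1}]$ put $\delta(v)=\bigl(1-\sum_jg(v\oplus e_j)\bigr)_+$. Then
\[
L\le\frac{r+1}{rn}\,\E g(W)+L_0\bigl(\E\delta(W)+r^{-1/2}\bigr).
\]
\end{lemma}
\begin{proof}
Put each $v$ in $D$ independently with probability $(r+1)g(v)$. Then $d(v)/(r+1)$ has mean $c=\sum_jg(v\oplus e_j)$ and variance at most $c/(r+1)$. If $c\le1$, this gives
\begin{equation}\label{short}
\E\Bigl(1-\frac{d(v)}{r+1}\Bigr)_+\le\delta(v)+r^{-1/2}.
\end{equation}
If $c>1$, dividing the selection probabilities by $c$ can only increase the left side. So \eqref{short} always holds.

Take $C$ from Lemma~\ref{lift}, and let $U$ be the set of configurations with no neighbor in $C$. Write $x=(x',x'')$, where $x''$ belongs to the reserve, and let $A_0$ be an optimal adequate set for the reserve. For every $t\in\{0,1\}^{Mn}$ the set
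\begin{equation}\label{set}
A=\{x:x'\oplus t\in C\}\cup\{x:x'\oplus t\in U,\ x''\in A_0\}
\end{equation}
is adequate. Its probability is at most $\Pr(X'\oplus t\in C)+L_0\Pr(X'\oplus t\in U)$.

Choose noise $\xi$ such that $w(X')\oplus\xi$ has the distribution of $W$, and choose $t$ uniformly in the fiber of $\xi$. Then the parity vector of $X'\oplus t$ is distributed as $W$. Given that vector, $X'\oplus t$ is uniform in its fiber. Averaging over $t$ and $D$, with Lemma~\ref{lift} and \eqref{short}, gives the bound.
\end{proof}

\section{Generalized $N$ person two color Hat Game}
We summarize the team by $m$ quantiles. For $b=0,\dots,m-1$ put
\begin{equation}\label{quant}
i_b=\Bigl\lfloor\frac{bN}m\Bigr\rfloor+1,\qquad a_b=\min\Bigl(1,\frac Nm\,q_{i_b}\Bigr),\qquad a=(a_0,\dots,a_{m-1}).
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $m_0$ such that for all $m\ge m_0$, all $N\ge e^{m^5}$ and independent hats with any $0<q_1\le\dots\le q_N\le\frac12$,
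\[
\frac m{N+2m}\,\Phi(a)\le\Phi(q_1,\dots,q_N,\tfrac12)\le L^*\le L\le(1+m^{-1/4})\,\frac mN\,\Phi(a).
\]
In particular, \eqref{intro} holds.
\end{theorem}
\begin{proof}
Statement \eqref{intro} follows by taking $m=\lfloor(\ln N)^{1/5}\rfloor$.

Cut $(q_1,\dots,q_N,\frac12)$ into $m$ intervals that start at $i_0,\dots,i_{m-1}$. Each has at most $h=\lceil N/m\rceil+1$ entries. Lower the entries of interval $b$ to $q_{i_b}$, and append copies until it has $h$ entries. Since $hq_{i_b}\ge a_b$, Lemma~\ref{props}(a),(b) gives $\Phi(q_1,\dots,q_N,\frac12)\ge\Phi(a)/h$. This proves the first inequality, and the second is Lemma~\ref{lower}. It remains to prove the last one. All constants below are absolute.

Let $n$ be the largest power of $2$ with $n\le N/m^4$. Put $s=\lfloor N/(mn)\rfloor$ and $M=(m-1)s$, and let $r$ be the largest power of $2$ less than $s$. Then
\[
m^3\le s<2m^3,\qquad \frac s2\le r\le s-1,\qquad (1-m^{-3})\frac Nm\le sn\le\frac Nm .
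\]
For large $m$ we have $r^{4M}\le(2m^3)^{8m^4}\le e^{m^5}/(2m^4)\le n$, so section 3 applies.

For $b=1,\dots,m-1$ choose $sn$ players $i$ with $i_{b-1}<i\le i_b$. They form \emph{class} $b$, which we split into $s$ groups of $n$ players. The reserve contains player $1$ and has at least $N/m$ members. It can let player $1$ guess white. It can also use a Hamming code of length $2^k-1$, where $2^k$ is the largest power of $2$ not exceeding $N/m$. The $2^k$ cosets of that code are disjoint adequate sets. Hence
\begin{equation}\label{reserve}
L_0\le\min(q_1,\,2m/N).
\end{equation}

\medskip\noindent
CASE 1: $Nq_1\ge\ln m$.

Use Lemma~\ref{round} with $g=1/M$ and all $\rho_j=\frac12$. Then $\delta=0$ and
\[
L\le\frac{r+1}{rnM}+\frac{2m}{N\sqrt r}=\frac{1+O(m^{-1/2})}N .
\]
Since $ma_0\ge\ln m$, Lemma~\ref{props}(d) gives $m\Phi(a)\ge1-1/m$. The claim follows for large $m$.

\medskip\noindent
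CASE 2: $Nq_1<\ln m$.

Now $a_0=Nq_1/m<(\ln m)/m$, and Lemma~\ref{props}(d) gives
\begin{equation}\label{azero}
a_0\le(1+\ln m)\,\Phi(a).
\end{equation}
Let $f\le1$ be an optimal Poisson cover for $a$. We shall derive $g$ from $f$, leaving the work of coordinate $0$ to the reserve.

Put $S=\{b\ge1:a_b<1\}$ and $B=\{b\ge1:a_b=1\}$. Write the Poisson vector with means $a$ as $(Z_0,Z,Y)$, with $Z$ indexed by $S$ and $Y$ by $B$. For $z\in\N^S$ put
\[
f_0(z)=\E f(0,z,Y),\qquad f_1(z)=\E f(1,z,Y).
\]
The events $Z_0=0$ and $Z_0=1$ show that
\begin{equation}\label{cost}
\E f_0(Z)+a_0\,\E f_1(Z)\le e^{a_0}\Phi(a).
\end{equation}
In particular $\E f_0(Z)\le e/m$.

\emph{Averaging over the classes in $B$.} Let $R=|B|+m^{2/3}$. The sum $|Y|$ has mean and variance $|B|\le m$, so $\Pr(|Y|>R)\le m^{-1/3}$ by Chebyshev's inequality. As $Y_b$ is Poisson with mean $1$, we have $\E G(Y+e_b)=\E[Y_bG(Y)]$ for every $G\ge0$. Therefore
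\[
\sum_{b\in B}\E\bigl[f(0,z,Y+e_b)\one_{|Y|\le R}\bigr]
=\E\bigl[|Y|\,f(0,z,Y)\one_{|Y|\le R+1}\bigr]\le(R+1)f_0(z).
\]
Multiply the covering condition at $(0,z,Y)$ by $\one_{|Y|\le R}$ and take expectations. For every $z$ we get
\begin{equation}\label{avg}
f_1(z)+\sum_{b\in S}f_0(z+e_b)+\bigl(|B|+2m^{2/3}\bigr)f_0(z)\ge1-m^{-1/3}.
\end{equation}

\emph{Passing to parities.} For $v\in\{0,1\}^M$ and $b\in S$, let $z_b(v)$ be the number of groups $j$ of class $b$ with $v_j=1$. Define
\[
g(v)=\frac{f_0(z(v))}s\le\frac1{r+1}.
\]
Write $z=z(v)$. Flipping a group of a class in $B$ leaves $z$ unchanged. In a class $b\in S$, there are $s-z_b$ flips that turn $z$ into $z+e_b$. Since $f_0\le1$,
\[
\sum_jg(v\oplus e_j)\ge|B|f_0(z)+\sum_{b\in S}f_0(z+e_b)-\frac{|z|}s .
\]
Together with \eqref{avg} this gives
\begin{equation}\label{defect}
\delta(v)\le f_1(z)+2m^{2/3}f_0(z)+m^{-1/3}+\frac{|z|}s .
\end{equation}

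\emph{Comparing distributions.} A group of a class $b\in S$ has odd parity with probability at most $nq_{i_b}\le a_b/s$. Take $\rho_j=a_b/s$ for these groups and $\rho_j=\frac12$ for the others. Then the $z_b(W)$ are independent binomial variables. For $0<\alpha\le1$ and $0\le k\le s$,
\[
\binom sk\Bigl(\frac\alpha s\Bigr)^k\Bigl(1-\frac\alpha s\Bigr)^{s-k}
\le\frac{\alpha^k}{k!}\Bigl(1-\frac\alpha s\Bigr)^{s-1}
\le\frac s{s-1}\cdot\frac{e^{-\alpha}\alpha^k}{k!},
\]
where the first step uses $1-i/s\le1-\alpha/s$ for $1\le i<k$. So the mean of a nonnegative function of $z(W)$ is at most $\kappa=(s/(s-1))^m=1+O(m^{-2})$ times its mean at $Z$. From \eqref{defect}, $\E f_0(Z)\le e/m$ and $\E|Z|\le m$ we obtain
\[
\E g(W)\le\frac\kappa s\,\E f_0(Z),\qquad \E\delta(W)\le\kappa\,\E f_1(Z)+O(m^{-1/3}).
\]
Apply Lemma~\ref{round} with $L_0\le q_1=ma_0/N$, and then \eqref{cost} and \eqref{azero}:
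\begin{align*}
L&\le\frac mN\Bigl[(1+O(m^{-2}))\bigl(\E f_0(Z)+a_0\E f_1(Z)\bigr)+O(a_0m^{-1/3})\Bigr]\\
&\le\frac mN\,\Phi(a)\bigl(1+O(m^{-1/3}\ln m)\bigr).
\end{align*}
This proves the claim for large $m$.
\end{proof}

\noindent Note 1. Up to any fixed relative error, $NL$ is determined for large $N$ by a bounded number of the values $Nq_i$. For example, let $q_i=\lambda(i/N)/N$, with $\lambda$ positive, continuous and nondecreasing on $[0,1]$. For fixed $m$ the vector $a$ converges, and $\Phi$ is continuous by Lemma~\ref{props}(a),(c). Since $m$ is arbitrary, $NL$ has a limit.

\medskip\noindent
Note 2. Shared entanglement helps two players with fair hats; see Baziotis, Park and Youn~\cite{BPY}. For a large team with independent hats it lowers the losing probability by at most a factor $1+o(1)$, whatever the $q_i$ are. Indeed, suppose only that the distribution of each player's answer is determined by what he sees. Let $F(x)$ be the probability of losing at $x$. A win at $x$ needs a correct guess by some player $i$. He makes that guess with the same probability at $x\oplus e_i$, where it loses. So $F$ is a fractional adequate set, and $\E F(X)\ge L^*$.

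\section{Special cases of the $N$ person Hat Game}
If the better half of the team has a common bias, the biases of the other half are asymptotically irrelevant.

\begin{theorem}
As $N\to\infty$, uniformly in $0<q_1\le\dots\le q_N\le\frac12$,
\[
(1-o(1))(1-e^{-Nq_1})\le NL\le(1+o(1))\min(Nq_1,1).
\]
If $q_i=q_1$ for all $i\le N/2$, then $NL\sim1-e^{-Nq_1}$.
\end{theorem}
\begin{proof}
The bounds follow from \eqref{intro}, Lemma~\ref{props}(d) and $L\le q_1$. For the last statement let $k=\lfloor N/2\rfloor$. Put $f(z)=1/k$ if $z_1+\dots+z_k$ is odd, and $f(z)=0$ otherwise. This is a Poisson cover on $\N^{N+1}$, and its cost is $(1-e^{-2kq_1})/(2k)$.
\end{proof}

In the next case the players can all have different probabilities. The optimal arrays are given by bitwise addition, as found in~\cite{GKZ} for three indices and line sums equal to $1$.

\begin{theorem}
Fix $\lambda>0$ and $0\le\beta\le\frac13$, and let $q_i=\frac\lambda N\bigl(1+\beta(\frac{2i}N-1)\bigr)$. Then
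\[
\lim_{N\to\infty}NL=1-e^{-\lambda}-e^{-\lambda}\sum_{j\ge1}\bigl(e^{\beta\lambda/2^j}-1\bigr).
\]
\end{theorem}
\begin{proof}
Let $m=2^d$ be large, and let $V$ be the set of the $m$ odd multiples of $1/m$ in $(-1,1)$. Let $a'$ have entries $\lambda(1+\beta u)/m$, $u\in V$, in increasing order. For large $N$ these agree with \eqref{quant} up to a factor $1+O(1/m)$. We shall prove
\begin{equation}\label{Tk}
mT_k(a')=\lambda^k\Bigl(1-\beta^k\sum_{j=1}^d2^{-jk}\Bigr).
\end{equation}
Then $m\Phi(a')$ is the stated expression with the sum stopped at $j=d$. The result follows from Theorem~\ref{main} and Lemma~\ref{props}(a),(c) by letting $d\to\infty$.

For $v\in[-1,1]^k$ put $I_i(v)=\int_0^1\prod_{h\ne i}(t+v_h)\,dt$. This does not depend on $v_i$, and
\begin{equation}\label{ident}
\prod_i(1+v_i)=\prod_iv_i+\sum_iI_i(v).
\end{equation}
For $u\in V^k$ put $u^{(0)}=u$, $u^{(j)}_i=2|u_i^{(j-1)}|-1$ and $\Pi_j=\prod_iu_i^{(j)}$. If $u_i$ is uniform on $V$ and $j<d$, then $u_i^{(j)}$ is uniform on the odd multiples of $2^{j-d}$ in $(-1,1)$. Also $u^{(d)}=0$.

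By \eqref{ident}, $|\Pi_{j-1}|=2^{-k}\bigl(\Pi_j+\sum_iI_i(u^{(j)})\bigr)$. Apply \eqref{ident} to $\beta u$, use $\Pi_0\ge-|\Pi_0|$, and iterate this relation with $\Pi_j\le|\Pi_j|$. We get
\begin{equation}\label{dual}
\prod_i(1+\beta u_i)\ge\sum_iG_i(u),\qquad G_i(u)=I_i(\beta u)-\beta^k\sum_{j=1}^d2^{-jk}I_i(u^{(j)}).
\end{equation}
Equality holds when $\Pi_0<0$ and $\Pi_1,\dots,\Pi_{d-1}>0$.

Splitting the integral at $t=\beta$ gives $kI_i(\beta u)\ge(1-\beta)^k-(2^k-1)\beta^k$. Further, $kI_i(u^{(j)})\le2^k-1$ and $\sum_j2^{-jk}\le1/(2^k-1)$. So $kG_i\ge(1-\beta)^k-(2\beta)^k\ge0$. The function $G_i$ does not depend on $u_i$, and its mean over $V^k$ is $\frac1k(1-\beta^k\sum_{j=1}^d2^{-jk})$.

Multiply \eqref{dual} by an admissible array and sum the term $G_i$ along the lines in direction $i$. This proves $\ge$ in \eqref{Tk}. The signs of $u_i^{(0)},\dots,u_i^{(d-1)}$ determine $u_i$, so each sign pattern occurs exactly once in $V$. Hence the set where $\Pi_0<0$ and $\Pi_1,\dots,\Pi_{d-1}>0$ meets every line exactly once. Its indicator gives equality in \eqref{Tk}.
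\end{proof}

\section{Comparison between teams}
We first decide exactly when the best player has no use for the others. The cases $N=3$ and $N=4$ are in~\cite{U}.

\begin{theorem}
For $N\ge3$ we have $L=q_1$ if and only if $\frac{p_1}{q_1}\ge1+\sum_{i\ge2}\frac{p_i}{q_i}$.
\end{theorem}
\begin{proof}
Write configurations as $(x_1,y)$. Suppose that the inequality holds. Give $(0,y)$ the mass $\Pr(X=(1,y))$, so that the total mass is $q_1$. The mass within distance one of $(1,y)$ is $\Pr(X=(1,y))$. The mass within distance one of $(0,y)$ is at most
\[
\Bigl(1+\sum_{i\ge2}\frac{p_i}{q_i}\Bigr)\Pr(X=(1,y))\le\Pr(X=(0,y)).
\]
So every adequate set has probability at least $q_1$.

For the converse, take $(0,1,\dots,1)$ together with all $(1,y)$ with $|y|\le N-3$. This set is adequate, and its probability is $q_1+q_1\cdots q_N\bigl(\frac{p_1}{q_1}-1-\sum_{i\ge2}\frac{p_i}{q_i}\bigr)$.
\end{proof}

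A fourth player can improve a team of three~\cite{U}. In a large team, only the best player matters individually.

\begin{theorem}
Change a team of $N$ players by adding and removing $k=o(N)$ players in total, without changing the smallest probability $q_1$. Then the new minimal losing probability $L'$ satisfies $L'/L\to1$.
\end{theorem}
\begin{proof}
The sorted new probabilities satisfy $q'_1=q_1$ and $q'_i\le q_{i+k}$ for $i\le N-k$. Fix $m\ge m_0$, and use only the first $N-mk$ players of the new team. Their $b$th quantile is $q'_{i_b-bk}\le q_{i_b}$, so their vector \eqref{quant} is entrywise at most $a$. Theorem~\ref{main} and Lemma~\ref{props}(a) give
\[
L'\le(1+m^{-1/4})\,\frac{N+2m}{N-mk}\,L
\]
for large $N$. Thus $\limsup L'/L\le1$. Now exchange the two teams.
\end{proof}

\section{Comparison between independent and dependent hats}
The definitions of $L$ and $L^*$ make sense for any distribution of $X$. Theorem~\ref{main} then fails as badly as possible, up to a constant. The minimax step below is the dense model argument of Gowers~\cite{WG} and of Reingold et al.~\cite{RT}, in the form used by Zhao~\cite{YZ}.

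\begin{theorem}
For every distribution on $\{0,1\}^N$ we have $L\le(1+\ln(N+1))L^*$. For all large $N$ there is a distribution with $L\ge\frac1{150}(\ln N)L^*>0$.
\end{theorem}
\begin{proof}
Chv\'atal~\cite{VC} showed that a weighted set cover problem whose sets have at most $d$ elements has optimum at most $1+\ln d$ times its fractional optimum. With $d=N+1$ this is the first statement.

Let $k$ be the largest integer with $k^216^k\le N$. Put $n=k16^k$ and $\eta=2^{-k}$, and take $k$ disjoint groups of $n$ players. A \emph{point} is a configuration with one black hat in each group and no other black hats. Making the black hat of group $i$ white gives an \emph{$i$-line}. We identify the points with $[n]^k$ and the $i$-lines with $[n]^{k-1}$, and write $\langle\cdot\rangle$ for the average over such a set.

Call each line \emph{cheap} independently with probability $\frac12$, and let $S_i$ be the set of cheap $i$-lines. \emph{Mark} a point if at least $k/4$ of its $k$ lines are cheap. By the inequalities of Hoeffding and Markov, with probability at least $\frac12$ the fraction of unmarked points is at most $2e^{-k/8}$.

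A \emph{cylinder intersection} in $[n]^{k-1}$ is an intersection of $k-1$ sets, the $j$th of which does not depend on coordinate $j$. There are at most $2^{kn^{k-2}}$ functions $\pm\one_T$ with $T$ a cylinder intersection. Let $\mathcal K$ be their convex hull. Since $k=\eta^4n$, at most $2^{\eta^2n^{k-1}}$ functions $F$ are averages of $\eta^{-2}$ of them. For each such $F$ and each $i$, Hoeffding's inequality gives
\[
\Pr\bigl(\langle(\one_{S_i}-\tfrac12)F_+\rangle>\eta\bigr)\le e^{-2\eta^2n^{k-1}}.
\]
For large $k$ the union of these events has probability below $\frac12$. By random sampling, every member of $\mathcal K$ is within mean absolute distance $\eta$ of such an average. So we can fix the cheap lines such that the fraction of unmarked points is at most $2e^{-k/8}$ and
\begin{equation}\label{quasi}
\langle(\one_{S_i}-\tfrac12)F_+\rangle\le2\eta\qquad\text{for all $i$ and all }F\in\mathcal K .
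\end{equation}

Suppose that every marked point has a line in one of the sets $G_i\subseteq S_i$, and put $t=\sum_i\langle\one_{G_i}\rangle$. For $F\in\mathcal K$ the function $h=\frac12\one_{F>0}$ satisfies $\langle(\one_{G_i}-h)F\rangle\le2\eta$, by \eqref{quasi}. By the minimax theorem there is a single function $h_i:[n]^{k-1}\to[0,\frac12]$ with
\[
|\langle(\one_{G_i}-h_i)F\rangle|\le2\eta\qquad\text{for all }F\in\mathcal K .
\]
In particular $\langle h_i\rangle\le\langle\one_{G_i}\rangle+2\eta$.

Consider the product $\prod_i(1-\one_{G_i})$ on $[n]^k$, and replace $\one_{G_i}$ by $h_i$ for one $i$ at a time. With coordinate $i$ fixed, each other factor takes values in $[0,1]$ and omits its own coordinate. Such a factor is an average of indicators of its level sets, so the product of the other factors lies in $\mathcal K$. Each replacement therefore changes the average by at most $2\eta$. Using $1-u\ge4^{-u}$ on $[0,\frac12]$ and Jensen's inequality, we find
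\[
2e^{-k/8}\ge\Bigl\langle\prod_i(1-\one_{G_i})\Bigr\rangle\ge\Bigl\langle\prod_i(1-h_i)\Bigr\rangle-2k\eta\ge4^{-t-2k\eta}-2k\eta .
\]
Hence $t\ge k/12$ for large $k$.

Give the cheap lines weight $1$. Give weight $kn^{k-1}$ to the marked points and to those of their neighbors that are not cheap lines; call these configurations \emph{heavy}. All others get weight $0$. An adequate set contains a heavy configuration, or it contains a cheap line of every marked point. In both cases its weight is at least $kn^{k-1}/12$.

On the other hand, consider the function that equals $4/k$ on cheap lines, $0$ on heavy configurations and $1$ elsewhere. It satisfies the fractional condition at marked points and at configurations of weight $0$. Every other configuration has $k\pm1$ black hats, so it has a neighbor with $k\pm2$ black hats, where the function is $1$. This fractional adequate set has weight at most $4n^{k-1}$. After normalizing the weights we get $L/L^*\ge k/48$, and $k\sim\ln N/\ln16$.
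\end{proof}

\section{Computational complexity}
We return to independent hats. A direct search for an optimal adequate set examines $2^{2^N}$ sets~\cite{U}. Polynomially many suffice if a small relative error in the losing probability is allowed.

\begin{theorem}
Fix $\varepsilon>0$. Given rational $q_1,\dots,q_N$, one can find in polynomial time a deterministic strategy with losing probability at most $(1+\varepsilon)L$. This probability, and the answer of each player, can also be computed in polynomial time.
\end{theorem}
\begin{proof}
Choose $m\ge m_0$ with $(1+m^{-1/4})(1+2me^{-m^5})\le1+\varepsilon$. If $N<e^{m^5}$, examine all adequate sets; their number is bounded.

Otherwise form the groups as in the proof of Theorem~\ref{main}. For $A_0$ take the best of the reserve sets that were used for \eqref{reserve}. The proof needs only that bound on the probability of $A_0$. It therefore shows that one of the sets \eqref{set} has probability at most $(1+\varepsilon)L$.

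Since $M<2m^4$, there are boundedly many choices of $D$. For each of them the maps in Lemma~\ref{lift} are found by linear algebra. Membership in $C$ and in $U$ depends only on the pair $(w,y)$, which takes $(2n)^M\le N^M$ values, so both sets can be tabulated. For the same reason only $(w(t),y(t))$ matters for the translation $t$.

The distributions of $(w(X'),y(X'))$ and of the Hamming syndrome of the reserve are computed exactly by adding the players one at a time. So we can evaluate all candidates and keep the best one. Each player then finds his answer by two membership tests in \eqref{set}.
\end{proof}

The degree of the polynomial depends on $\varepsilon$, and we have not tried to optimize any of the constants.

\begin{thebibliography}{99}
\bibitem{BPY} G. Baziotis, S.-J. Park and S.-G. Youn, \emph{An optimal quantum strategy for the 2-hat game}, arXiv:2611.11759.
\bibitem{VC} V. Chv\'atal, \emph{A greedy heuristic for the set-covering problem}, Math. Oper. Res. 4 (1979), 233--235.
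\bibitem{CEK} J. N. Cooper, R. B. Ellis and A. B. Kahng, \emph{Asymmetric binary covering codes}, J. Combin. Theory Ser. A 100 (2002), 232--249.
\bibitem{TE} T. Ebert, \emph{Applications of recursive operators to randomness and complexity}, Ph.D. thesis, University of California, Santa Barbara, 1998.
\bibitem{GKZ} N. A. Gladkov, A. V. Kolesnikov and A. P. Zimin, \emph{On multistochastic Monge--Kantorovich problem, bitwise operations, and fractals}, arXiv:1803.10447.
\bibitem{WG} W. T. Gowers, \emph{Decompositions, approximate structure, transference, and the Hahn--Banach theorem}, Bull. Lond. Math. Soc. 42 (2010), 573--606.
\bibitem{GK} W. Guo, S. Kasala, M. B. Rao and B. Tucker, \emph{The hat problem and some variations}, in: Advances in Distribution Theory, Order Statistics, and Inference, Birkh\"auser, 2006, 459--479.
\bibitem{KP} G. A. Kabatyanskii and V. I. Panchenko, \emph{Unit sphere packings and coverings of the Hamming space}, Problems Inform. Transmission 24 (1988), 261--272.
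\bibitem{KSV} M. Krivelevich, B. Sudakov and V. H. Vu, \emph{Covering codes with improved density}, IEEE Trans. Inform. Theory 49 (2003), 1812--1815.
\bibitem{LS} H. W. Lenstra and G. Seroussi, \emph{On hats and other covers}, arXiv:cs/0509045.
\bibitem{ML} M. Liu, \emph{The minimum density of binary covering codes}, arXiv:2612.45940.
\bibitem{RT} O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan, \emph{Dense subsets of pseudorandom sets}, Proc. 49th IEEE Symposium on Foundations of Computer Science (2008), 76--85.
\bibitem{U} T. van Uem, \emph{Generalized three and four person hat game}, North-West. Eur. J. Math. 10 (2024), 25--53; arXiv:1704.04244.
\bibitem{U5} T. van Uem, \emph{Asymmetric five person hat game}, arXiv:2211.09819.
\bibitem{YZ} Y. Zhao, \emph{An arithmetic transference proof of a relative Szemer\'edi theorem}, Math. Proc. Cambridge Philos. Soc. 156 (2014), 255--261.
\end{thebibliography}

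\end{document}
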